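\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}

\begin{document}
\begin{frontmatter}

\title{Secure Estimation of a Non-resonant Plant under Mobile Byzantine Attacks: Optimal Connectivity at a Cost Nearly Cubic in the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers a noisy linear plant of order $n$ monitored by a known, synchronous network of $m$ nodes, none of which is trusted. At every step, an omniscient attacker selects a new set of at most $p$ nodes and overwrites their measurements, memories and messages. We construct a distributed estimator that has bounded error at every node not currently attacked. It requires $2p$-sparse detectability, vertex connectivity $2p+1$, and that no ratio of distinct unstable eigenvalues is a root of unity. The first two thresholds cannot be lowered even if the attacker never moves. For fixed $p$ and $n$, the whole network uses $O(m^3\log m)$ transmitted scalars and operations per step, with a constant that grows rapidly with $p$ and $n$. The design interleaves forwarding with medians taken inside the network. We prove that forwarding alone needs $m^{\Omega(p)}$ routes on some networks. We also show that a trusted fusion center with a finite window can be emulated at every node, for any plant, at a cost polynomial in $m$ for fixed $p$. As a consequence, the known necessary conditions for mobile Byzantine agreement on arbitrary networks are sufficient, with polynomial communication for a fixed number of faults.
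\end{abstract}

\end{frontmatter}

\section{Introduction}

A sensor network that monitors a physical plant must operate for a long time, and any of its devices may be broken into at some point. Secure estimators usually protect the plant against false data while assuming that some part of the computation is safe. The safe part may be a fusion center, the processors that run the local observers, or a majority of nodes that the attacker never visits.

In this paper, nothing is permanently safe. The attacker holds at most $p$ out of $m$ nodes at a time, controls them completely, and may move at every step. Every node may be corrupted infinitely often, and a node does not learn that it has been visited. We ask how much connectivity and how much communication are needed to keep tracking the plant.

Three lines of research are relevant. The first is centralized secure estimation. For a fixed attacked set, the fundamental condition is $2p$-sparse observability or detectability \citep{Fawzi,Shoukry,Nakahira}. Time-varying sets are treated by \cite{Chang} for noiseless plants and by \cite{Li} for bounded noise. The latter work is our starting point. It fuses local observers by a median and uses the fused value to reset observers that the attacker has disturbed. Its guarantee needs an accurate initial estimate, a singular value condition on each observer, and trusted computation. Its authors propose a distributed version as future work.

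The second line is distributed secure estimation. \cite{Lee} and \cite{He} allow corrupted measurements, with a time-varying support in the latter case, but the processors follow the algorithm. \cite{Mitra} allow Byzantine processors that form a fixed set. They give necessary cut conditions and an algorithm for strongly robust graphs.

The third line is fault tolerance against mobile adversaries \citep{Buhrman}. For fixed faults, connectivity $2p+1$ permits reliable communication by voting over disjoint paths \citep{Dolev}. Mobility does not change such thresholds when the two endpoints are trusted \citep{Srinathan} or when only links are attacked \citep{Fischer}. Less is known when every node is exposed. \cite{Sasaki} prove that agreement against $t$ mobile faults requires more than $6t$ nodes and connectivity above $4t$, and give protocols for special families of graphs. \cite{Dowden} obtains sufficient conditions relating the size and the connectivity of the network, and \cite{Bonomi} study broadcast in multi-hop networks. For real-valued consensus on incomplete graphs, the guarantee of \citet[Theorem~3.1]{Wang} asks each node to have at least $2p+1+m/2$ neighbors.

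Exposing every node creates two difficulties. (1)~A moving attacker can intercept each of $2p+1$ long disjoint paths at a different time. (2)~The usual remedy is to repeat the transmission for many steps and vote, but the node that collects the votes may have its memory erased just before it counts them. We overcome both by letting the collector move through the network, along many routes in parallel. The results are as follows.

\begin{itemize}
\item \textbf{Optimal connectivity:} Every non-resonant, $2p$-sparse detectable plant can be securely estimated over every known, synchronous, $(2p+1)$-connected directed network (Theorem~\ref{th:main}). No accurate initialization or knowledge of the noise bounds is needed, and eigenvalues may have any geometric multiplicity.
\item \textbf{Nearly cubic cost:} The estimator costs at most $K(p,n)\,m^3\log m$ per step over the whole network. The exponent of $m$ is independent of $p$ and of the plant order $n$. The factor $K(p,n)$ is very large.
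\item \textbf{Emulation of a fusion center:} On the same networks, any finite-window centralized estimator can be run at every node with delay $O(m)$ (Theorem~\ref{th:emul}). The cost is polynomial in $m$ if $p$ is fixed, or if the connectivity is at least $(2+\delta)p$ for a fixed $\delta>0$. This yields agreement under the necessary conditions of \cite{Sasaki} (Corollary~\ref{cor:agree}).
\item \textbf{Need for fusion inside the network:} For fixed $p$, estimators that only forward raw measurements need $m^{\Omega(p)}$ routes on some $(2p+1)$-connected networks, where $2p+1$ routes suffice against a fixed attacker (Theorem~\ref{th:lower}).
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:pre} develops the routing tools. Section~\ref{sec:design} presents the estimator and its guarantee. Section~\ref{sec:forward} treats emulation and the lower bound, and Section~\ref{sec:conclusion} concludes.

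\textit{Notations:} We write $\Ic=\{1,\dots,m\}$, and $[x]_j$ is the $j$-th entry of $x$. The median of $b$ numbers is the $\lceil b/2\rceil$-th smallest. It lies in any interval that contains more than half of the numbers. Medians, minima and maxima of vectors are taken entrywise.

\section{Problem Formulation}\label{sec:problem}

The plant and the measurement of node $i\in\Ic$ are
\begin{align}
x(k+1)&=Ax(k)+w(k),\label{eq:plant}\\
y_i(k)&=C_ix(k)+v_i(k),\label{eq:meas}
\end{align}
with $x(k)\in\Rb^n$, $y_i(k)\in\Rb$, $\|w(k)\|_2\le\Bc_w$ and $\|v(k)\|_2\le\Bc_v$. A node without a sensor has $C_i=0$.

The nodes communicate over a directed graph known to the designer. Let $\Nc_i$ consist of $i$ and its in-neighbors. At time $k$, node $i$ measures $y_i(k)$ and receives the messages sent to it by the nodes of $\Nc_i$ at time $k-1$. From these data it computes an estimate $\hat x_i(k)$ and its outgoing messages. Its memory is the message that it sends to itself. The messages received at time $0$ are arbitrary, and a missing or malformed message is read as zero.

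\begin{definition}[Mobile Byzantine attack]
At each time $k$, the attacker chooses $\Cc(k)\subset\Ic$ with $|\Cc(k)|\le p$, where $p\ge1$. It sets every message sent at time $k$ by a node of $\Cc(k)$, including the node's memory, to an arbitrary value. Different recipients may get different values. The attacker knows the algorithm and all signals. \quad$\diamond$
\end{definition}

This contains the time-varying sparse attack of \cite{Li}, in which only $y_i(k)$, $i\in\Cc(k)$, is altered.

\begin{definition}[Secure distributed estimator]\label{def:secure}
An estimator is \textit{secure} if there are $c$, $k_0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:secure}
\|\hat x_i(k)-x(k)\|_\infty\le c\,\beta(k)
\end{equation}
for all $k\ge k_0$ and $i\notin\Cc(k)$, where
$$\beta(k)\triangleq\Bc_w+\Bc_v+\rho^k\|x(0)\|_2.$$
This must hold for all initial conditions, noise bounds, noises and attacks. \quad$\diamond$
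\end{definition}

In particular, a node must be accurate at the first step after the attacker leaves it. The \textit{cost} of an estimator is the number of scalars sent or stored, plus the number of arithmetic operations and comparisons, in the whole network in one step.

Choose coordinates in which $A=\diag(A_+,A_-)$, where $A_-$ is Schur stable and all eigenvalues of $A_+$ have modulus at least one. We call the latter eigenvalues unstable. Partition $x=(x_+,x_-)$ and $C_i=(C_{i+},C_{i-})$ accordingly. We suppose that $A_+$ is not empty, since otherwise $\hat x_i=0$ is secure. Fix $\rho\in(0,1)$ above the spectral radius of $A_-$. Then $\|x_-(k)\|_\infty$ is at most a constant times $\beta(k)$.

\begin{assumption}[Non-resonance]\label{as:res}
No ratio of two distinct eigenvalues of $A_+$ is a root of unity. \quad$\diamond$
\end{assumption}

\begin{assumption}[Sparse detectability]\label{as:det}
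The plant remains detectable after any $2p$ sensors are removed. \quad$\diamond$
\end{assumption}

The network is \textit{$\kappa$-connected} if $m>\kappa$ and it remains strongly connected after fewer than $\kappa$ nodes are removed.

\begin{assumption}\label{as:con}
The network is $(2p+1)$-connected. \quad$\diamond$
\end{assumption}

\begin{remark}
Assumption~\ref{as:det} is needed already by a trusted center facing a fixed attack \citep{Nakahira}. Assumption~\ref{as:con} is optimal in the following sense. Let $m\ge2p+2$ and suppose that it fails. Then some set $X$ of exactly $2p$ nodes meets all paths from a node $j\notin X$ to a node $i\notin X$. Take $A=1$ and place unit sensors on $X\cup\{j\}$ only. Assumptions~\ref{as:res} and~\ref{as:det} hold, but no sensor reaches $i$ once $X$ is removed. By \citet[Theorem~2]{Mitra}, noiseless asymptotic estimation against $p$ fixed Byzantine nodes requires detectability from the nodes that still reach $i$ after such a removal. Hence no secure estimator exists. \quad$\diamond$
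\end{remark}

\begin{remark}
A sampled continuous-time plant satisfies Assumption~\ref{as:res} for all but countably many sampling periods. The assumption cannot simply be deleted. Let $A$ be the rotation by $\phi=\pi/(2p+1)$, let $C_i=(\cos i\phi,\ \sin i\phi)$ for $i\le2p+1$, and let $C_i=0$ otherwise. Assumption~\ref{as:det} holds. From $x(0)=(0,1)^\top$, sensor $i$ reads $\sin((i-k)\phi)$, so only $2p$ readings are nonzero at each time. Erasing $p$ of them gives the same data as inserting the other $p$ into the zero trajectory. \quad$\diamond$
\end{remark}

\section{Preliminaries on Routing in Space and Time}\label{sec:pre}

In Lemmas~\ref{lm:branch}--\ref{lm:sample}, the network is $\kappa$-connected for some $\kappa\ge2p+1$. Put
\begin{equation}\label{eq:param}
\eps\triangleq1-\frac{2p}{\kappa},\quad
\theta\triangleq\frac12-\frac{\eps}{4},\quad
H\triangleq\Big\lfloor\frac{m-1}{\kappa}\Big\rfloor\ge\frac{m}{2\kappa}.
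\end{equation}

It is convenient to follow a message backwards from its receiver. A \textit{trail} of length $\ell$ is a sequence of nodes $\pi=(\pi_0,\dots,\pi_{\ell-1})$ with $\pi_{a+1}\in\Nc_{\pi_a}$. Nodes may repeat. The index $a$ is called the \textit{age}. A \textit{pattern} is a sequence of sets $F_a\subset\Ic$ with $|F_a|\le p$. The trail is \textit{clean} if $\pi_a\notin F_a$ at each of its ages. The pattern \textit{seen at time $k$} is $F_a=\Cc(k-a)$.

To \textit{forward} a signal of node $\pi_{\ell-1}$ along $\pi$, we give each node $\pi_a$ a register $R_{\pi,a}$. The signal is written into $R_{\pi,\ell-1}$ at every step, and
\begin{equation}\label{eq:forward}
R_{\pi,a}(k)=R_{\pi,a+1}(k-1),\quad 0\le a<\ell-1.
\end{equation}
If $\pi$ is clean for the pattern seen at time $k$, then $R_{\pi,0}(k)$ is exactly the value of the signal at time $k-\ell+1$.

The first lemma is the basic step of the design. It turns one clean trail into a family of longer trails, most of which are clean.

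\begin{lem}[Branching]\label{lm:branch}
Let $\pi$ have length $\ell$, and set $h=\min\{\ell,H\}$ and $g=\lfloor\eps h/2\rfloor$. There is a family of $\kappa h$ trails of length $\ell+g+1$ starting at $\pi_0$, called the \textit{children} of $\pi$, such that:
\begin{itemize}
\item[(i)] each child stays at one node during the ages $\ell,\dots,\ell+g$;
\item[(ii)] for every pattern for which $\pi$ is clean, at most a fraction $\theta$ of the children are not clean.
\end{itemize}
\end{lem}
\begin{pf}
See Appendix~\ref{ap:branch}. \qed
\end{pf}

The length $\ell'$ of the children satisfies
\begin{equation}\label{eq:growth}
\ell+\tfrac{\eps}{2}\min\{\ell,H\}<\ell'\le3\ell.
\end{equation}

A sufficiently long clean trail can play the role of a trusted endpoint. The next lemma adapts repeated transmission over disjoint paths \citep{Srinathan,Dowden} to endpoints that move.

\begin{lem}[Collection]\label{lm:collect}
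Let $L\ge2m/(\kappa-2p)$ be an integer.
\begin{itemize}
\item[(a)] Let $\pi$ have length $L$, and let $S$ be a set of $\kappa$ nodes. There is a family of at least $\kappa L-m$ trails that start at $\pi_0$ and end in $S$ at ages at most $L$. No two end at the same node at the same age. Whenever $\pi$ is clean, at most a fraction $\theta$ of them are not clean.
\item[(b)] Let $\pi$ and $\sigma$ have length $L+1$. There is a nonempty family of trails of length $L+1$ that start at $\pi_0$ and end at $\sigma_L$. Whenever $\pi$ and $\sigma$ are clean, at most a fraction $\theta$ of them are not clean.
\end{itemize}
\end{lem}
\begin{pf}
See Appendix~\ref{ap:collect}. \qed
\end{pf}

The families in both lemmas do not depend on the pattern. Iterating Lemma~\ref{lm:branch} produces a tree that is too large to use in full. We thin it by random sampling, in the manner of the majority formulas of \cite{Valiant}.

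Consider a finite rooted tree whose leaves all have depth $D\ge1$. Each vertex is labeled by one or two trails with ages in $\{0,\dots,W\}$, and is called clean if its label is clean. Suppose that, for every pattern, at most a fraction $\theta$ of the children of each clean inner vertex are not clean. A leaf may also make a random choice, which is \textit{valid} or not depending on the pattern. We require it to be valid with probability at least $1-\eps/8$ for each pattern for which the leaf is clean. A leaf that makes no choice is always valid.

In the \textit{sampled tree}, the root draws $b_0$ children and every other inner vertex that has been drawn draws $b$ children, uniformly and with replacement, where
\begin{align*}
b&=\lceil32\eps^{-2}\ln(8/\eps)\rceil,\\
b_0&=\lceil32\eps^{-2}\big(p(W+1)\ln(m+1)+3m\big)\rceil.
\end{align*}
All draws and choices are independent, also between copies of the same vertex. A sampled leaf is \textit{good} if it is clean and valid. A sampled inner vertex is \textit{good} if more than half of its sampled children are good.

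\begin{lem}[Sampling]\label{lm:sample}
With probability at least $1-e^{-3m}$, the root of the sampled tree is good simultaneously for all patterns for which it is clean.
\end{lem}
\begin{pf}
See Appendix~\ref{ap:sample}. \qed
\end{pf}

Given values at the sampled leaves, we \textit{evaluate} the tree by assigning to each inner vertex the median of its sampled children. If all good leaves have values in a box, then so do all good vertices.

The last preliminary concerns the plant.

\begin{lem}[Sensor groups]\label{lm:groups}
Under Assumptions~\ref{as:res} and~\ref{as:det}, there are a number $Z$, depending only on $n$, and a family $\Sc$ of at most $\binom{(2p+1)n}{2p+1}$ sets of $2p+1$ nodes with the following property. For every $\xi\ne0$, there is $S\in\Sc$ such that, for each $j\in S$, the sequence $C_{j+}A_+^t\xi$, $t\in\Zb$, has at most $Z$ zeros.
\end{lem}
\begin{pf}
See Appendix~\ref{ap:groups}. \qed
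\end{pf}

\section{Secure Estimation Design}\label{sec:design}

Throughout this section, $\kappa=2p+1$ and hence $\eps=1/\kappa$.

\subsection{Secure Estimation Algorithm}

Node $i$ maintains estimates $z_i^0,\dots,z_i^J$ of $x_+$. The estimate at level $\nu$ is required to be accurate only if node $i$ has been free of attack for the last $2^\nu$ steps. The top level is computed from measurements. Each lower level is computed from the level above it, and tolerates a more recent visit by the attacker. Level $0$ is the output. No node needs to know whether it meets any of these conditions.

Let $J\ge0$ be the least integer with $4\kappa2^J>H$. Note that $2^J\le H$. Set
$$q=\big\lceil\max\{4\kappa^2Z,\ 32\kappa^2\ln(8\kappa|\Sc|)\}\big\rceil,\quad W=6(m+q).$$
For every node $i$ and level $\nu$, we build offline a tree whose root is the trail $(i,\dots,i)$ of length $2^\nu$. Only its sampled version is generated and used.

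\textit{Levels $\nu<J$.} Apply Lemma~\ref{lm:branch} repeatedly until the common length of the trails first reaches a value $\ell_\nu\ge4\kappa2^\nu$. Apply it once more to obtain the leaves. In this last application $h\ge4\kappa2^\nu$, because $\nu<J$. Therefore
\begin{equation}\label{eq:rest}
g\ge2^{\nu+1}.
\end{equation}
For a leaf $\pi$, the signal $z_u^{\nu+1}$ of the node $u=\pi_{\ell_\nu}$ is forwarded along $(\pi_0,\dots,\pi_{\ell_\nu})$. The value of the leaf is $A_+^{\ell_\nu}$ times the delivered vector.

\textit{Level $J$.} Apply Lemma~\ref{lm:branch} until the length is first at least $2(m+q)$. These trails are the leaves. For a leaf $\pi$ and each $S\in\Sc$, Lemma~\ref{lm:collect}(a) gives at least $q$ trails. The leaf chooses $q$ of them uniformly without replacement, and we call them its \textit{group} for $S$. Along each chosen trail, we forward the measurement of its last node.

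Let $\Ec$ be the collection of all sets of chosen trails that contain fewer than $(1/2-\eps/8)q$ members of each group. The choice is \textit{valid} if the set of chosen trails that are not clean belongs to $\Ec$.

To a chosen trail that ends at node $j$ at age $a$, associate the row $C_{j+}A_+^{-a}$. For $E,E'\in\Ec$, let $\Lambda_{E,E'}$ be the least-squares estimate of $x_+(k)$ from the rows and delivered values of the chosen trails outside $E\cup E'$. We show below that these rows have full column rank. The value of the leaf is
\begin{equation}\label{eq:leaf}
\min_{E\in\Ec}\ \max_{E'\in\Ec}\ \Lambda_{E,E'}.
\end{equation}
This is a form of the familiar comparison of pairs of attack hypotheses \citep{Fawzi,Nakahira}. Here it acts on $q|\Sc|$ numbers, however large the network is.

\begin{algorithm}[ht]
\caption{Secure estimation at node $i$}\label{al:main}
\begin{algorithmic}[1]
\STATE Offline parameters: the sampled trees and their trails
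\FOR{every time $k$}
\STATE Receive the registers from $\Nc_i$ and update by \eqref{eq:forward}
\FOR{$\nu=0,\dots,J$}
\STATE Compute the leaf values of the tree for $(i,\nu)$
\STATE Evaluate the tree; let $z_i^\nu(k)$ be the root value
\ENDFOR
\STATE Write $y_i(k)$ and $z_i^\nu(k)$ into the registers of the trails that forward them
\STATE Output $\hat x_i(k)=(z_i^0(k),0)$ and send the registers
\ENDFOR
\end{algorithmic}
\end{algorithm}

Once its trees are fixed, Algorithm~\ref{al:main} is deterministic and time-invariant. It uses no counter that the attacker could desynchronize.

\subsection{Security of the Proposed Algorithm}

We first check that Lemma~\ref{lm:sample} applies. By \eqref{eq:growth}, trails at a level $\nu<J$ have length at most $36\kappa2^\nu\le9H$, and leaves at level $J$ have length at most $6(m+q)$. So all ages are at most $W$.

Consider a clean leaf at level $J$. We use the inequality of \cite{Hoeffding}: the mean of $q$ samples from a $\{0,1\}$-valued population, drawn with or without replacement, exceeds its expectation by $t$ or more with probability at most $e^{-2qt^2}$. Together with Lemma~\ref{lm:collect}(a), it shows that the choice is invalid with probability at most $|\Sc|e^{-q\eps^2/32}\le\eps/8$.

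There are $m(J+1)\le m^2$ trees. Hence, with probability at least $1-m^2e^{-3m}\ge1-e^{-m}$, all of them satisfy the conclusion of Lemma~\ref{lm:sample}. We then call the design \textit{successful}. This is a statement about all patterns, so the attacker may know the sampled trees.

\begin{thm}\label{th:levels}
Suppose that Assumptions~\ref{as:res}--\ref{as:con} hold and the design is successful. For each $\nu\in\{0,\dots,J\}$, there are constants $c_\nu$ and $k_\nu\le W+18H$ such that
\begin{equation}\label{eq:level}
\|z_i^\nu(k)-x_+(k)\|_\infty\le c_\nu\beta(k)
\end{equation}
whenever $k\ge k_\nu$ and $i\notin\Cc(t)$ for all $k-2^\nu<t\le k$.
\end{thm}

\begin{pf}
Use the pattern seen at time $k$. The hypothesis on $i$ says that the root of the tree for $(i,\nu)$ is clean, so it is good. It therefore suffices to prove the bound for the value of each good leaf. We proceed by downward induction on $\nu$, using $\beta(k-a)\le\rho^{-a}\beta(k)$.

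\textit{Level $J$.} Let $k_J=W$. We first verify the rank claim. Take $E,E'\in\Ec$ and $\xi\ne0$, and let $S$ be given by Lemma~\ref{lm:groups}. More than $\eps q/4\ge\kappa Z$ trails of the group for $S$ lie outside $E\cup E'$. They end at distinct pairs $(j,a)$ with $j\in S$. At most $\kappa Z$ such pairs satisfy $C_{j+}A_+^{-a}\xi=0$. Thus some remaining row does not annihilate $\xi$.

A clean trail that ends at $(j,a)$ delivers
\begin{align*}
y_j(k-a)={}&C_{j+}A_+^{-a}x_+(k)\\
&-\sum_{t=1}^{a}C_{j+}A_+^{t-1-a}w_+(k-t)\\
&+C_{j-}x_-(k-a)+v_j(k-a).
\end{align*}
The terms after the first are bounded by a constant times $\beta(k)$. The design contains finitely many least-squares maps. Hence there is $c_J$ such that $\Lambda_{E,E'}$ is within $\gamma=c_J\beta(k)$ of $x_+(k)$ in every entry, provided that all chosen trails outside $E\cup E'$ are clean.

At a good leaf, the set $E^*$ of chosen trails that are not clean belongs to $\Ec$. Taking $E=E^*$ shows that the $r$-th entry of \eqref{eq:leaf} is at most $[x_+(k)]_r+\gamma$. For any $E$, taking $E'=E^*$ shows that the inner maximum is at least $[x_+(k)]_r-\gamma$. This proves \eqref{eq:level} for $\nu=J$.

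\textit{Level $\nu<J$.} Let $k_\nu=k_{\nu+1}+36\kappa2^\nu$. Consider a good leaf $\pi$, and write $\ell=\ell_\nu$ and $u=\pi_\ell$. Since $\pi$ is clean, Lemma~\ref{lm:branch}(i) shows that $u$ is not attacked at the times $k-\ell-g,\dots,k-\ell$. By \eqref{eq:rest}, the induction hypothesis applies to $z_u^{\nu+1}(k-\ell)$. This vector reaches $i$ unaltered, again because $\pi$ is clean. The error of the leaf is thus at most
$$\|A_+^\ell\|_\infty\,c_{\nu+1}\rho^{-\ell}\beta(k)+\sum_{t=0}^{\ell-1}\|A_+^t\|_\infty\Bc_w,$$
which gives \eqref{eq:level}.

Finally, if $J\ge1$, then $\kappa2^J\le H/2$. Hence $k_\nu\le W+36\kappa2^J\le W+18H$. \qed
\end{pf}

At level $0$, the hypothesis of Theorem~\ref{th:levels} is just $i\notin\Cc(k)$. This gives the main result.

\begin{thm}\label{th:main}
There is a function $K(p,n)$ with the following property. For every plant and network satisfying Assumptions~\ref{as:res}--\ref{as:con}, there is a deterministic, time-invariant distributed estimator that is secure against mobile Byzantine attacks, has $k_0\le K(p,n)\,m$, and has cost at most
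$$K(p,n)\,m^3\log m.$$
A randomized offline procedure finds it with probability at least $1-e^{-m}$ in $K(p,n)\,m^{O(1)}$ arithmetic operations.
\end{thm}

\begin{pf}
Take a successful design. Theorem~\ref{th:levels} with $\nu=0$, together with the bound on $x_-$, proves \eqref{eq:secure} and the bound on $k_0$. In the rest of the proof, constants may depend on $p$ and $n$ only. In particular, $q$, $|\Sc|$ and $b$ are bounded by constants, and $b_0=O(m\log m)$.

The essential point is that every tree has bounded depth. Put $D_0=\lceil\ln(4\kappa)/\ln(1+\eps/2)\rceil$. By \eqref{eq:growth}, lengths not exceeding $H$ grow by a factor of at least $1+\eps/2$. A tree at a level $\nu<J$ therefore has depth at most $D_0+1$. At level $J$, the root has length greater than $H/(4\kappa)$, so length $H$ is reached within $D_0$ steps. Each further step adds at least $\eps H/2\ge m/(4\kappa^2)$. The depth is thus at most
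\begin{equation}\label{eq:depth}
D_0+\lceil8\kappa^2(1+q/m)\rceil.
\end{equation}

It follows that each sampled tree has $O(m\log m)$ vertices. Each leaf uses a bounded number of trails and of operations, and a median takes linear time. The maximal trail lengths of the levels form a sum bounded by
$$W+1+\sum_{\nu<J}36\kappa2^\nu=O(m).$$
So the trees of one node account for $O(m^2\log m)$ registers and operations. Summing over the nodes gives the cost.

Offline, each sampled vertex needs $O(m)$ computations of disjoint paths, as Appendices~\ref{ap:branch} and~\ref{ap:collect} show. Each of these is a maximum flow problem. The leaf maps require matrix powers and a bounded number of least-squares problems of bounded size. \qed
\end{pf}

\begin{remark}
The theorem concerns scaling in $m$, and its constants are far from practical. For $m\ge q$, the depth \eqref{eq:depth} contributes a factor $2^{O(\kappa^2\log\kappa)}$, and \eqref{eq:leaf} ranges over up to $4^{q|\Sc|}$ pairs. The gain $c$ in \eqref{eq:secure} depends on the plant, the network and the sampled trails, and we do not optimize it. For an exponentially unstable plant, it must grow exponentially with the distance to the sensors even without attacks. \quad$\diamond$
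\end{remark}

\section{The Power and the Limits of Forwarding}\label{sec:forward}

Algorithm~\ref{al:main} uses the plant model. At a higher cost, the same tools deliver arbitrary data. Sender and receiver each need to be free of attack for a single step only.

\begin{thm}\label{th:emul}
Let the network be $\kappa$-connected with $\kappa\ge2p+1$. Let $\eps=1-2p/\kappa$, $L=\lceil2m/(\kappa-2p)\rceil$ and $N\ge1$. There is a deterministic, time-invariant scheme in which node $i$ computes numbers $Y_{ij}^r(k)$, for $j\in\Ic$ and $0\le r<N$, such that, for arbitrary signals $y_j$,
\begin{equation}\label{eq:copy}
Y_{ij}^r(k)=y_j(k-L-r)
\end{equation}
whenever $k\ge L+r$, $i\notin\Cc(k)$ and $j\notin\Cc(k-L-r)$. With absolute implied constants, its cost is
\begin{equation}\label{eq:cost2}
\big(2^{1/\eps}m\big)^{O(\eps^{-1}\log(2/\eps))}+O(pm^2N).
\end{equation}
\end{thm}

\begin{pf}
Fix $i$ and $j$. We build a tree labeled by pairs $(\pi,\sigma)$. At the root, $\pi$ consists of node $i$ at age $0$, and $\sigma$ consists of node $j$ at age $L$.

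First extend $\pi$ by Lemma~\ref{lm:branch} until it covers the ages $0,\dots,L$, and discard any further ages. Discarding preserves cleanness. Next extend $\sigma$ towards age $0$ in the same way. For this, apply Lemma~\ref{lm:branch} to the reversed graph, which is also $\kappa$-connected, and to the reversed pattern $F_{L-a}$. Finally, let the children of each completed pair be the trails of Lemma~\ref{lm:collect}(b). They are the leaves.

Sample this tree with $W=L$. With positive probability, the conclusion of Lemma~\ref{lm:sample} holds for all $m^2$ pairs $(i,j)$, and we fix such an outcome. Forward $y_j$ along every sampled leaf, and let $Y_{ij}^0(k)$ be the value of the tree. If $i\notin\Cc(k)$ and $j\notin\Cc(k-L)$, the root is clean and hence good. All good leaves deliver $y_j(k-L)$. This proves \eqref{eq:copy} for $r=0$.

Let $Y_{ij}^{r+1}(k)$ be the median of the values $Y_{uj}^r(k-1)$ received from $2p+1$ fixed nodes $u\in\Nc_i$. At most $p$ of these nodes lie in $\Cc(k-1)$, so \eqref{eq:copy} follows by induction. This part costs $O(pm^2N)$.

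Since $L+1\le8H/\eps$, it follows from \eqref{eq:growth} that each of the two extensions takes at most
$$D_1=\Big\lceil\frac{\ln H}{\ln(1+\eps/2)}\Big\rceil+\Big\lceil\frac{16}{\eps^2}\Big\rceil$$
steps. There are at most $m^2b_0b^{2D_1}$ leaves in total, each of length $L+1\le2m+1$. We have $\ln b=O(\log(2/\eps))$ and $b_0=O(\eps^{-3}m\log m)$, which gives \eqref{eq:cost2}. \qed
\end{pf}

The array $Y_i(k)$ is a window of $N$ measurement vectors with at most $p$ false entries in each. A trusted center could receive exactly these data under a time-varying sparse attack. Node $i$ can therefore apply any centralized estimator that is a fixed function of such a window, and multiply the result by $A^L$. If the centralized estimator is secure, so is the distributed one. Assumption~\ref{as:res} is not needed for this reduction. The cost of evaluating the centralized estimator comes in addition to \eqref{eq:cost2}.

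\begin{cor}[Agreement]\label{cor:agree}
Let $m>3p$ and let the network be $(2p+1)$-connected. Suppose that the nodes know the time and that some unknown node is never attacked. Give each node an input bit at time $0$. There is a protocol such that, from time $6m^2$ on, all nodes not currently attacked hold one and the same bit. If the nodes outside $\Cc(0)$ have a common input, it is that bit. For fixed $p$, the cost is polynomial in $m$.
\end{cor}
\begin{pf}
See Appendix~\ref{ap:agree}. \qed
\end{pf}

In the model of \cite{Sasaki}, which also assumes synchrony and a permanently non-faulty node, $t$ faults move between rounds and a node that has just been vacated may still send false messages. Counting these senders as attacked gives our model with $p=2t$. Corollary~\ref{cor:agree} then asks for more than $6t$ nodes and connectivity above $4t$. These are exactly the conditions that they prove necessary.

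At $\kappa=2p+1$, the exponent of $m$ in \eqref{eq:cost2} is $O(p\log(p+1))$. We now show that forwarding cannot do much better. Call an estimator \textit{forwarding-only} if each estimate is a function of the raw measurements delivered along a fixed finite set of trails.

\begin{thm}\label{th:lower}
Let $\kappa=2p+1$ and $m\ge\kappa^2+\kappa$. There are a network and a scalar plant satisfying Assumptions~\ref{as:res}--\ref{as:con} for which every secure forwarding-only estimator uses, for one of the nodes, at least
$$\frac12\Big(\frac{m-\kappa}{\kappa^2}\Big)^{(2p-1)\ln2}$$
trails.
\end{thm}

\begin{pf}
Label the nodes $0,\dots,m-1$, and let $\Nc_i=\{i,\dots,i+\kappa\}$ modulo $m$. If fewer than $\kappa$ nodes are removed, the others still form a cycle in their cyclic order. So the network is $\kappa$-connected. Take $A=1$, with $C_j=1$ for $j\ge m-\kappa$ and $C_j=0$ otherwise.

Let $\Pi$ be the set of trails used by node $0$ that end at a sensor. Put $d=2p-1$ and $s=\lfloor d\ln((m-\kappa)/\kappa^2)\rfloor$, and suppose that $|\Pi|<2^s$. We construct sets $X_a$ of at most $2p$ nodes, $a\ge1$, such that every $\pi\in\Pi$ has $\pi_a\in X_a$ for some $a$.

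Suppose that, at the current age, the trails not yet hit lie in an interval $[u,u+\alpha-1]$. Initially $u=0$ and $\alpha=1$. In one step, the upper end can advance by $\kappa$. Let $\Delta=\lceil\alpha/d\rceil$. If we remove the top $2p$ nodes of the interval at each of the next $\Delta$ ages, the survivors end in
$$[u,\ u+\alpha-1+\Delta].$$
If we remove the bottom $2p$ nodes instead, they end in
$$[u+2p\Delta,\ u+\alpha-1+\kappa\Delta].$$
These intervals are disjoint because $d\Delta\ge\alpha$. One of the two options thus leaves at most half of the trails, and we adopt it.

The new width $\alpha'=\alpha+\Delta$ satisfies $\alpha'+d\le(1+1/d)(\alpha+d)$. After $s$ stages, the width is therefore at most $\kappa e^{s/d}$. The age is always one less than the width. So every position reached during these stages is less than $\kappa^2e^{s/d}\le m-\kappa$. No trail has wrapped around or ended, and all $s$ stages are legitimate. After them, no trail of $\Pi$ survives.

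Split each $X_a$ into sets $F_a$ and $F'_a$ of size at most $p$, and fix a large time $k$. Consider two noiseless executions. In the first, $x\equiv0$, and the attacker uses the pattern $F$ to write $1$ on each trail of $\Pi$ that $F$ hits. In the second, $x\equiv1$, and the attacker uses $F'$ to write $0$ on each trail of $\Pi$ that $F$ does not hit. All other registers are forwarded faithfully. At time $k$, node $0$ is not attacked and has the same data in both executions. Its error is at least $1/2$ in one of them, which contradicts \eqref{eq:secure} for large $k$. Hence $|\Pi|\ge2^s$. \qed
\end{pf}

Against a fixed attacker, node $0$ could simply take the median over $2p+1$ disjoint paths from the sensors. Mobility raises this number to $m^{\Omega(p)}$. Theorem~\ref{th:main} escapes the lower bound because it fuses the data at every level, which keeps the depth of each tree independent of $m$.

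\section{Concluding Remarks}\label{sec:conclusion}

For non-resonant, $2p$-sparse detectable plants, connectivity $2p+1$ suffices for secure estimation even when the attacker moves at every step and overwrites memories. For fixed $p$ and $n$, the cost is nearly cubic in the network size. An exponent independent of $p$ is impossible with forwarding alone.

We do not know whether the cost can be polynomial in $m$ and $p$ together at connectivity exactly $2p+1$. Theorem~\ref{th:emul} achieves this for data delivery only when the connectivity exceeds $2p$ by a constant factor. The best achievable noise gain and the case of an unknown topology are also left open.

\begin{thebibliography}{99}

\bibitem[Bang-Jensen and Gutin(2009)]{BJG}
J.~Bang-Jensen and G.~Gutin. \emph{Digraphs: Theory, Algorithms and Applications}. Springer, 2nd edition, 2009.

\bibitem[Berman et~al.(1989)]{Berman}
P.~Berman, J.A.~Garay, and K.J.~Perry. Towards optimal distributed consensus. In \emph{Proc. FOCS}, 1989.

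\bibitem[Bonomi et~al.(2020)]{Bonomi}
S.~Bonomi, G.~Farina, and S.~Tixeuil. Broadcasting information in multi-hop networks prone to mobile Byzantine faults. In \emph{Proc. NETYS}, 2020.

\bibitem[Buhrman et~al.(1995)]{Buhrman}
H.~Buhrman, J.A.~Garay, and J.-H.~Hoepman. Optimal resiliency against mobile faults. In \emph{Proc. FTCS}, 1995.

\bibitem[Chang et~al.(2018)]{Chang}
Y.H.~Chang, Q.~Hu, and C.J.~Tomlin. Secure estimation based Kalman filter for cyber-physical systems against sensor attacks. \emph{Automatica}, 95, 2018. See also arXiv:1512.03853.

\bibitem[Dolev(1982)]{Dolev}
D.~Dolev. The Byzantine generals strike again. \emph{J. Algorithms}, 3(1), 1982.

\bibitem[Dowden(2017)]{Dowden}
C.~Dowden. Agreement protocols on an arbitrary network in the presence of a mobile adversary. arXiv:1706.06789, 2017.

\bibitem[Fawzi et~al.(2014)]{Fawzi}
H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Trans. Autom. Control}, 59(6), 2014.

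\bibitem[Fischer and Parter(2023)]{Fischer}
O.~Fischer and M.~Parter. Distributed CONGEST algorithms against mobile adversaries. arXiv:2305.14300, 2023.

\bibitem[He et~al.(2022)]{He}
X.~He, X.~Ren, H.~Sandberg, and K.H.~Johansson. How to secure distributed filters under sensor attacks. \emph{IEEE Trans. Autom. Control}, 67(6), 2022.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Lee et~al.(2020)]{Lee}
J.G.~Lee, J.~Kim, and H.~Shim. Fully distributed resilient state estimation based on distributed median solver. \emph{IEEE Trans. Autom. Control}, 65(9), 2020.

\bibitem[Li et~al.(2022)]{Li}
Z.~Li, M.U.B.~Niazi, C.~Liu, Y.~Mo, and K.H.~Johansson. Secure state estimation against sparse attacks on a time-varying set of sensors. arXiv preprint, November 2022.

\bibitem[Mitra and Sundaram(2019)]{Mitra}
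A.~Mitra and S.~Sundaram. Byzantine-resilient distributed observers for LTI systems. \emph{Automatica}, 108, 2019. Theorem numbers refer to arXiv:1802.09651.

\bibitem[Nakahira and Mo(2018)]{Nakahira}
Y.~Nakahira and Y.~Mo. Attack-resilient $\mathcal{H}_2$, $\mathcal{H}_\infty$, and $\ell_1$ state estimator. \emph{IEEE Trans. Autom. Control}, 63(12), 2018.

\bibitem[Sasaki et~al.(2013)]{Sasaki}
T.~Sasaki, Y.~Yamauchi, S.~Kijima, and M.~Yamashita. Mobile Byzantine agreement on arbitrary network. In \emph{Proc. OPODIS}, 2013.

\bibitem[Schmidt(1999)]{Schmidt}
W.M.~Schmidt. The zero multiplicity of linear recurrence sequences. \emph{Acta Math.}, 182, 1999.

\bibitem[Shoukry and Tabuada(2016)]{Shoukry}
Y.~Shoukry and P.~Tabuada. Event-triggered state observers for sparse sensor noise/attacks. \emph{IEEE Trans. Autom. Control}, 61(8), 2016.

\bibitem[Srinathan et~al.(2007)]{Srinathan}
K.~Srinathan, P.~Raghavendra, and C.~Pandu Rangan. On proactive perfectly secure message transmission. In \emph{Proc. ACISP}, 2007.

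\bibitem[Valiant(1984)]{Valiant}
L.G.~Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 5(3), 1984.

\bibitem[Wang et~al.(2020)]{Wang}
Y.~Wang, H.~Ishii, F.~Bonnet, and X.~D\'efago. Resilient consensus against mobile malicious agents. arXiv:2006.11711, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lm:branch}}\label{ap:branch}

A \textit{path} is a trail without repeated nodes. We use two standard forms of Menger's theorem for a $\kappa$-connected digraph \citep{BJG}. First, any node is joined to any other node by $\kappa$ paths with disjoint interiors. Second, let $u\notin U$ and $\kappa'\le\min\{\kappa,|U|\}$. Then there is a \textit{fan} of $\kappa'$ paths from $u$ to $U$ that share only $u$, each of which meets $U$ only in its last node.

We move tokens on the graph as the age increases, with at most one token on each node. There are no tokens at age $\ell-h$. For $a=\ell-h,\dots,\ell-1$, we pass from age $a$ to age $a+1$ as follows.

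Let $U$ be the set of nodes other than $\pi_a$ that hold no token. At most $\kappa(h-1)$ tokens exist so far, so $|U|\ge m-1-\kappa(h-1)\ge\kappa$. Take a fan of $\kappa$ paths from $\pi_a$ to $U$. On such a path $(\pi_a,u_1,\dots,u_r)$, the nodes $u_1,\dots,u_{r-1}$ hold tokens and $u_r$ does not. \textit{Push} along the path: move the token on $u_t$ to $u_{t+1}$ for each $t<r$, and place a new token on $u_1$. All other tokens stay, including a token on $\pi_a$. The tokens again occupy distinct nodes.

From age $\ell$ to age $\ell+g$, all $\kappa h$ tokens stay where they are. A token placed at age $a+1$ defines a child, which follows $\pi$ up to age $a$ and the token afterwards. This is a trail, and it satisfies (i).

Let $\pi$ be clean. A child can fail to be clean only if its token lies in $F_a$ at one of the $h+g$ ages $a=\ell-h+1,\dots,\ell+g$. At each age this happens to at most $p$ tokens, since tokens occupy distinct nodes. The fraction of such children is at most
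$$\frac{p(h+g)}{\kappa h}\le\frac{1-\eps}{2}\Big(1+\frac\eps2\Big)\le\theta.$$
This proves (ii). \qed

\section{Proof of Lemma \ref{lm:collect}}\label{ap:collect}

Since $m\le\eps\kappa L/2$ and $1-\eps\le(1-\eps/2)^2$, we have
\begin{equation}\label{eq:ratio}
\frac{pL}{\kappa L-m}\le\frac{1-\eps}{2(1-\eps/2)}\le\theta.
\end{equation}

(a) At age $0$, place a dummy token on every node outside $S$. For $a=0,\dots,L-1$, take a fan of $\kappa$ paths from $\pi_a$ to $S$. If $\pi_a\in S$, take instead a fan of $\kappa-1$ paths to $S\setminus\{\pi_a\}$, together with the trail $(\pi_a,\pi_a)$. Push along each of them as in Appendix~\ref{ap:branch}. Exactly one token arrives at each node of $S$ at age $a+1$. It ends there and is removed before the next step. Every node outside $S$ still holds exactly one token.

Thus $\kappa L$ tokens end in $S$, at distinct pairs of node and age. At most $m$ are dummies. Each of the others defines a trail that follows $\pi$ and then the token. If $\pi$ is clean, at most $p$ of these trails are hit at each of the ages $1,\dots,L$. Now apply \eqref{eq:ratio}.

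(b) If $\sigma_{a+1}\in\Nc_{\pi_a}$ for some $a<L$, take the single trail $(\pi_0,\dots,\pi_a,\sigma_{a+1},\dots,\sigma_L)$.

Otherwise, place a dummy token on every node at age $0$. For $a=0,\dots,L-1$, take $\kappa$ paths $(\pi_a,u_1,\dots,u_r,\sigma_{a+1})$ with disjoint interiors. Each has $r\ge1$. On each path, the token on $u_r$ leaves the graph and follows $\sigma$ from age $a+1$ on. The token on $u_t$ moves to $u_{t+1}$ for $t<r$, and a new token is placed on $u_1$. All other tokens stay. Every node then holds exactly one token at every age.

In total $\kappa L$ tokens leave, and at least $\kappa L-m$ of them are not dummies. Each of these defines a trail that follows $\pi$, then the token, then $\sigma$. If $\pi$ and $\sigma$ are clean, such a trail can be hit only while its token is on the graph. This affects at most $p$ tokens at each of the ages $1,\dots,L$. Apply \eqref{eq:ratio} again. \qed

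\section{Proof of Lemma \ref{lm:sample}}\label{ap:sample}

Fix a pattern. We claim that a copy of a clean vertex other than the root is good with probability at least $1-\eps/8$. For leaves this is assumed. Consider a clean inner vertex, and suppose that the claim holds for its children. Its sampled children independently fail to be good, each with probability at most
$$\theta+\eps/8=1/2-\eps/8.$$
By Hoeffding's inequality, at least half of them fail with probability at most $e^{-b\eps^2/32}\le\eps/8$. The claim follows by induction.

In the same way, a clean root fails to be good with probability at most $e^{-b_0\eps^2/32}$. There are at most $(m+1)^{p(W+1)}$ patterns on the ages $0,\dots,W$. The union bound and the definition of $b_0$ finish the proof. \qed

\section{Proof of Lemma \ref{lm:groups}}\label{ap:groups}

Say that sensor $j$ \textit{sees} $\xi$ if the sequence $C_{j+}A_+^t\xi$, $t\in\Zb$, is not identically zero. By Assumption~\ref{as:det}, each $\xi\ne0$ is seen by at least $2p+1$ sensors.

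\cite{Schmidt} proves the following. Consider a nonzero complex linear recurrence sequence of order at most $n$ whose characteristic roots are nonzero, with no ratio of distinct roots a root of unity. Then its number of zeros in $\Zb$ is at most a constant $Z$ that depends only on $n$. By Assumption~\ref{as:res}, this applies whenever $j$ sees $\xi$.

For $r=1,\dots,2p+1$, let $R_r=\Ic\setminus(I_1\cup\dots\cup I_{r-1})$, and choose $I_r\subset R_r$ with $|I_r|\le n$ such that every vector seen by a sensor of $R_r$ is seen by a sensor of $I_r$. To do so, add sensors one at a time for as long as the unobservable subspace shrinks. Let $I^*=\bigcup_rI_r$.

If a sensor outside $I^*$ sees $\xi\ne0$, then each of the disjoint sets $I_r$ contains a sensor that sees $\xi$. Otherwise all sensors that see $\xi$ lie in $I^*$. In both cases, at least $2p+1$ sensors of $I^*$ see $\xi$. Let $\Sc$ consist of all subsets of $I^*$ of size $2p+1$. \qed

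\section{Proof of Corollary \ref{cor:agree}}\label{ap:agree}

Use Theorem~\ref{th:emul} with $\kappa=2p+1$, $L=2m$ and $N=1$. Regard each interval between consecutive multiples of $L$ as one round. A sender is \textit{correct} if it is not attacked at the start of the round, and a receiver is \textit{correct} if it is not attacked at the end. Every correct receiver gets the exact message of every correct sender. The correct receivers of one round are the correct senders of the next.

We run a version of the phase-king protocol of \cite{Berman} that keeps no private memory. Phase $j=1,\dots,m$ has three rounds.
\begin{enumerate}
\item Send the current bit. Propose a bit if at least $m-p$ copies of it arrive; otherwise propose nothing.
\item Send the proposal. Adopt a bit if at least $p+1$ proposals for it arrive, and adopt $0$ if there is no such bit. Mark the bit if at least $m-p$ proposals for it arrive.
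\item Send the bit and its mark. Adopt a bit if at least $p+1$ marked copies of it arrive; otherwise adopt the bit received from node $j$.
\end{enumerate}

Two sets of $m-p$ senders share at least $m-2p>p$ members, and hence a correct one. So correct nodes never propose different bits. If a correct node marks a bit, at least $p+1$ correct senders proposed it, and all correct receivers adopt it in round~2.

Consider the phase of a node $j$ that is never attacked. If some correct node marks a bit, then $j$ holds that bit and no correct node marks the other one. All correct receivers of round~3 then adopt it. If no correct node marks a bit, they all adopt the bit of $j$. In either case the phase ends in agreement.

If the correct nodes start a phase with a common bit, they propose, mark and adopt it. This proves validity and shows that agreement persists up to time $3mL=6m^2$. From then on, each node takes at every step the majority of the bits received from $2p+1$ fixed members of $\Nc_i$, which preserves agreement. \qed

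\end{document}
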